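# The Price of an Unknown Design in Pointwise Hölder Regression: Exact Exponent in Large Dimension and for Isotropic Smoothness in (1,2]

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function of known Hölder smoothness $s=(s_1,\dots,s_d)$, with $\max s_i>1$, is estimated at a point from $n$ observations with Gaussian noise and an arbitrary i.i.d. design. The price of not knowing the design is the smallest factor by which one estimator can approach the known-design minimax risk for all designs at once. We show that this price is $n^{\gamma+o(1)}$, with $\gamma$ explicit, for isotropic smoothness $1<s\le2$ in every dimension $d\ge2$, and for anisotropic smoothness under an inequality that holds whenever $d\ge2\max s_i^2-1$. For $s=2$ the exponent is $(d-5)_+/(6d-2)$. The lower bound needs neither restriction. The upper bound is attained by a linear estimator.

**Keywords:** nonparametric regression, anisotropic smoothness, unknown design, degenerate design, modulus of continuity.

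**Mathematics Subject Classification:** 62G05, 62G08, 62C20.

## 1. INTRODUCTION

We observe $n$ i.i.d. pairs $(X_k,Y_k)$ with
$$Y_k=f(X_k)+\sigma\xi_k .$$
The $X_k$ have law $\mu$ on $[0,1]^d$, the $\xi_k$ are standard Gaussian and independent of them, and $\sigma>0$ is known. The target is $f(t)$ for a fixed $t\in(0,1)^d$.

Guillou and Klutchnikoff (2011), following Gaïffas (2005), ask for an estimator that does not use $\mu$ and performs as well as the best estimator that does. They propose a local polynomial estimator for designs satisfying an eigenvalue condition and two regularity conditions. We remove every condition on $\mu$. The goal may then be unattainable, and the problem is to find out by how much.

For smoothness at most one, nearest neighbor methods adapt to very general designs (Guerre, 2000; Zamolodtchikov, 2026). Unknown designs have been treated for linear functionals over Donsker classes (Hirshberg and Wager, 2021) and kernel classes (Mou *et al.*, 2023). Bertin and Klutchnikoff (2026) study degenerate geometry in density estimation. Göpfert *et al.* (2019) ask in general when knowledge of the covariate law improves a rate.

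The closest phenomena occur for variances and treatment effects, where rough designs and pairs of close observations affect the rates. See Robins *et al.* (2009), Shen *et al.* (2020), Aronow and Lopatto (2026), and Hou and Li (2026). Those works bound a worst-case risk over a class of design densities. Here each design is compared with its own minimax risk, so the upper bound must cover every possible geometry. To our knowledge, the resulting exponent had not been determined in any case where it is positive.

### 1.1. The Smoothness Class

Throughout, $d\ge2$, $0<s_1\le\dots\le s_d$ and $s_d>1$. Put $|u|_s=\max_i|u_i|^{s_i}$ and $\langle\alpha\rangle=\sum_i\alpha_i/s_i$. Let $\mathcal P$ be the span of the monomials $x^\alpha$ with $\langle\alpha\rangle<1$. These involve only the coordinates in $\mathcal S=\{i:s_i>1\}$.

For $f:\mathbb R^d\to\mathbb R$, let $[f]$ be the least $M$ such that every $x$ admits $P_x\in\mathcal P$ with
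$$|f(y)-P_x(y)|\le M|y-x|_s\qquad\text{for all }y.$$
The Taylor polynomial $P_x$ is unique, and we write $\partial^\alpha f(x)=\partial^\alpha P_x(x)$. Our class is
$$\mathcal F=\{f:\ \sup|f|+[f]\le L\}.$$
For equal $s_i$ it is a usual Hölder ball. The expansion is required at every point, whereas Guillou and Klutchnikoff require one at $t$ only.

### 1.2. Minimax Risk and Price of the Design

Define
$$R_n(\tilde f,\mu)=\sup_{f\in\mathcal F}\big(\mathbb E_{f,\mu}|\tilde f-f(t)|^2\big)^{1/2},\qquad R_n(\mu)=\inf_{\tilde f}R_n(\tilde f,\mu).$$
The estimator in this infimum may depend on $\mu$. The price of an unknown design is
$$\Lambda_n=\inf_{\tilde f}\ \sup_\mu\ \frac{R_n(\tilde f,\mu)}{R_n(\mu)},$$
where $\mu$ ranges over all probability measures on $[0,1]^d$. As in Donoho and Liu (1991), $R_n(\mu)$ has the order of the modulus
$$\omega_n(\mu)=\sup\Big\{f(t):\ f\in\mathcal F,\ n\int f^2d\mu\le\sigma^2\Big\}$$
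(see Lemma 1).

## 2. ESTIMATION PROCEDURE

### 2.1. Selection of the Weights

For $w\in\mathbb R^n$ put
$$BV(w)=\sup_{f\in\mathcal F}\Big|f(t)-\sum_kw_kf(X_k)\Big|+\sigma|w|_2 .$$
Let $\hat w$ be the first vector, in a fixed enumeration of $\mathbb Q^n$, with $BV(\hat w)\le2\inf BV$. Set
$$f_n^*=\sum_k\hat w_kY_k .$$
This is a version of the minimax linear estimator for the observed design (Donoho, 1994; Armstrong and Kolesár, 2018). It does not use $\mu$. Its conditional risk is at most $2\omega_n(\mu_n)$, where $\mu_n$ is the empirical design. Our task is to compare $\omega_n(\mu_n)$ with $\omega_n(\mu)$.

### 2.2. Heuristics for the Exponent

Set
$$b=1-\frac1{s_d},\qquad\kappa=\sum_{i<d}\frac1{s_i},\qquad D=\sum_{i<d}\frac1{s_i\wedge1},$$
so that $D\ge\kappa$, and define
$$\gamma=\frac{(1/2-1/\kappa)_+}{1+1/b+2/D}.\tag{1}$$

Consider two horizontal layers of design points at heights $\theta$ and $3\theta$ above $t$, over a base with sides $A^{1/s_i}$. Add an atom at height $2\theta$. If $\mu$ is known, the vertical slope can be estimated with error $(\theta\sqrt n)^{-1}+A^b$. Taking $\theta=K/\sqrt n$ and $A^b=1/K$, we recover $f(t)$ at the rate $n^{-1/2}$.

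On the sample, a function of the horizontal variables can cancel this slope. Such a function can move by $\tau=An^{-1/\kappa}$ between typical neighbors. It fails only at unusually close pairs, which make up a fraction $(\theta/\tau)^D$ of the sample. The slope is hidden if $n\theta^2(\theta/\tau)^D\le1$, that is, if $K\le n^\gamma$.

## 3. ASSUMPTIONS ON THE SMOOTHNESS

Nothing is assumed about the design. The upper bound requires one of the following conditions.

**Assumption 1.** $\ \dfrac1\kappa+\dfrac1D\le\dfrac1{2(s_d-1)}$.

**Assumption 2.** $\ s_1=\dots=s_d\in(1,2]$.

Since $\kappa\ge(d-1)/s_d$ and $D\ge d-1$, Assumption 1 holds whenever $d\ge2s_d^2-1$.

## 4. MAIN RESULTS

Constants may depend on $s,d,L,\sigma,t$, but never on $n$ or $\mu$.

**Theorem 1.** *Under Assumption 1 or Assumption 2, there is $C$ such that, for all $n\ge2$ and all designs $\mu$,*
$$R_n(f_n^*,\mu)\le C\,n^\gamma(\log n)^C\,R_n(\mu).$$

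**Theorem 2.** *Suppose that $\kappa>2$, and let $0<\gamma'<\gamma$. There are $c,C>0$, depending also on $\gamma'$, such that the following holds for all large $n$. For every estimator $\tilde f$ there is a design $\mu$ with a $C^\infty$ density for which*
$$R_n(\mu)\le Cn^{-1/2}\qquad\text{and}\qquad R_n(\tilde f,\mu)\ge c\,n^{\gamma'-1/2}.$$

Since $\Lambda_n\ge1$, the two theorems give the exponent.

**Corollary 1.** *Under Assumption 1 or Assumption 2, $\Lambda_n=n^{\gamma+o(1)}$.*

**Corollary 2.** *Let the smoothness be isotropic and equal to $s>1$. If $s\le2$ or $d\ge2s^2-1$, then*
$$\lim_{n\to\infty}\frac{\log\Lambda_n}{\log n}=\frac{(s-1)(d-1-2s)_+}{2\{(2s-1)(d-1)+2(s-1)\}} .$$

Some remarks follow.

- For $s=2$, knowing the design gains at most logarithmic factors when $d\le5$. The largest gain is $n^{1/34+o(1)}$ when $d=6$, and its exponent tends to $1/6$ as $d$ grows.
- Under either assumption, no estimator improves on the exponent of $f_n^*$, even if it is nonlinear or first estimates $\mu$.
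- The design in Theorem 2 depends on $n$, and no uniform bound on its density is claimed.
- When both assumptions fail, we prove only the lower bound and do not claim that it is sharp.

## 5. PROOFS OF THE RESULTS

We translate and rescale so that $t=0$ and $\sigma=1$. By Lemma 1 we may take $n$ large. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for an inequality up to a constant times a fixed power of $\log n$.

A box has *level* $\tau$ if its sides are of order $\tau^{1/s_i}$. Put $B(a)=\{|x|_s\le a\}$. The *cells* of level $2^{-j}$, $j\ge0$, are the half-open boxes of the grid with meshes $2^{-\lceil j/s_i\rceil}$. These grids are nested. Other levels are rounded down to this form when cells are needed.

For a cell $Q$, let $Q^+$ be the union of $Q$ and its neighbors. At each level, $(\psi_Q)$ is a smooth partition of unity with $\operatorname{supp}\psi_Q\subset Q^+$, obtained by scaling a fixed one. In any dimension, $\vartheta\ge0$ denotes a smooth function supported in the cube of radius one whose integer translates sum to one.

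### 5.1. Proof of Theorem 1

Put $K=n^\gamma\log n$. By Lemma 1, it suffices to show that
$$\omega_n(\mu_n)\lessapprox K\omega_n(\mu)\quad\text{with probability at least }1-1/n.\tag{2}$$
As $\omega_n(\mu)\gtrsim n^{-1/2}$, we need only consider functions with
$$f\in\mathcal F,\qquad\sum_kf(X_k)^2\le1,\qquad f(0)\ge K/\sqrt n.\tag{3}$$
For such an $f$, let $a$ be the smallest number $2^{-j}$ with $\sup_{B(a)}|f|\le Ka$. Then
$$n^{-1/2}\le a\le1,\qquad Ka/2<\sup_{B(a)}|f|\le Ka.\tag{4}$$

We shall correct $f$ so that it becomes small in $L^2(\mu)$ while keeping its value at $0$.

An *approximation of resolution $v$* consists of numbers $c_p$ and a partition of unity $(\varphi_p)$ on $\mathbb R^d$. The supports must have bounded overlap, and $[\varphi_p]\lesssim1/v$. Its *exceptional set* is
$$E=\{x\in B(a):\ |f(x)-c_p|>C_0Kv\text{ for some }p\text{ with }\varphi_p(x)\ne0\},$$
where $C_0\geq1$ is a large constant. The *trivial* approximation is $\varphi\equiv1$, $c=0$.

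**Proposition 1.** *Under Assumption 1 or Assumption 2, the following holds with probability at least $1-1/n$. For every $f$ satisfying (3) and every dyadic $v\in[n^{-1/2},a]$, there is an approximation of resolution $v$ with $n\mu(E)\lessapprox v^{-2}$ and with $c_p=0$ whenever $\varphi_p(0)\ne0$.*

Assume this for now. Let $v_j=2^{-j}a$ and $\theta_j=Kv_j$ for $0\le j\le J$, where $J$ is the last index with $v_J\ge n^{-1/2}$. For $j=0$ take the trivial approximation, whose exceptional set is empty. For $j\ge1$ take the approximation $(\varphi^j_p,c^j_p)$ of Proposition 1, with exceptional set $E_j$.

We glue these in the manner of a Whitney extension. Let $T_j$ be truncation to $[-3C_0\theta_j,3C_0\theta_j]$, and put
$$h=\sum_{j=1}^Jh_j,\qquad h_j=\sum_{p,p'}\varphi^j_p\,\varphi^{j-1}_{p'}\,T_j\big(c^j_p-c^{j-1}_{p'}\big).$$
Then $h_j(0)=0$ and $|h_j|\le3C_0\theta_j$. Lemma 2 gives $[h_j]\lesssim\theta_j/v_j=K$.

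If $x\in B(a)$ avoids $E_1,\dots,E_j$, no truncation occurs at $x$ in the first $j$ terms. They telescope to $\sum_p\varphi_p^j(x)c_p^j$, so $|f(x)-h(x)|\le4C_0\theta_j$. Therefore
$$\int_{B(a)}(f-h)^2d\mu\lesssim\theta_J^2+\sum_{j=1}^J\theta_j^2\mu(E_j)\lessapprox K^2/n .$$

Let $\chi$ be a scaled smooth bump supported in $B(a)$ with $\chi(0)=1$, and set $\bar f=\chi(f-h)$. By (4) and Lemma 2,
$$\sup|\bar f|+[\bar f]\lessapprox K,\qquad\sqrt n\,\|\bar f\|_{L^2(\mu)}\lessapprox K,\qquad\bar f(0)=f(0).$$
Rescaling $\bar f$ gives $f(0)\lessapprox K\omega_n(\mu)$, which proves (2). ∎

### 5.2. Proof of Proposition 1

Split the design points into batches $S_1,S_2,S_3$, each of size at least $\lfloor n/3\rfloor$. Sample points are counted with multiplicity. We work on the event of Lemma 3 for $S_1$. Lemma 4 will be applied a bounded number of times for each of the $O(\log^2n)$ pairs $(a,v)$, conditionally on the earlier batches. The total failure probability is thus at most $1/n$.

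Fix $(a,v)$ and put
$$\theta=Kv,\qquad N=v^{-2},\qquad I=\{X_k:|f(X_k)|>\theta\},\qquad Z=(S_1\setminus I)\cap B(a).$$
By (3), $|I|\le\theta^{-2}=N/K^2$. By (4), $\theta\le2L$, so $N/K^2\gtrsim1$. Call a set $U$ *negligible* if $n\mu(U)\lessapprox N$.

**Step 1. Consequences of Lemma 3.** Let $U\subset B(a)$ be a box, and suppose that $m$ cells of some level $\tau\ge v$ meet $Z\cap U$. Then
$$n\mu(U\setminus\text{these cells})\lessapprox1+m+|I\cap U|.\tag{5}$$
Indeed, this set is covered by the maximal cells of level at least $\tau$ that meet $U$ but miss $Z\cap U$. There are $\lessapprox1+m$ of them, and Lemma 3 applies to their intersections with $U$.

Suppose next that $O(N)$ cells of some level in $[v,\theta]$ meet $Z$. On each such cell $Q$, write $f=P+O(\theta)$ with $P\in\mathcal P$. The set $Q\cap B(a)\cap\{|P|>C\theta\}$ misses $Z$. By Lemma 3 and (5), the trivial approximation has a negligible exceptional set.

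The same argument shows that $B(v)\cap\{|f|>C\theta\}$ is negligible. This takes care of the condition at the origin. Given an approximation, choose a scaled bump $0\le\varphi_0\le1$ supported in $B(v)$ with $\varphi_0(0)=1$. Multiply every $\varphi_p$ by $1-\varphi_0$, and add $\varphi_0$ with constant zero.

**Step 2. Reduction to a hypersurface.** On $B(a)$,
$$f(x)=f(0)+\sum_{i\in\mathcal S}\partial_if(0)x_i+O(a+a^{2/s_d}).\tag{6}$$
Put $\Gamma=\max_{i\in\mathcal S}|\partial_if(0)|a^{1/s_i}$, and let $c_0>0$ be small. There are three cases.

*Case 1: $a^{2/s_d}>c_0Ka$.* Then $s_d>2$, so Assumption 1 is in force. Put $w=1/(s_d-1)<1$, $x=1/\kappa$ and $\bar\kappa=\kappa+1/s_d$. We have $K/a\gtrsim K^{2/(1-w)}$. Assumption 1 gives $x\le w/2$ and $1/D\le w/4$. Hence
$$\Big(\frac12-x\Big)\Big(\frac2{1-w}-2-w-\frac2D\Big)\ge\frac w4+\frac{3w^2}4\ge\frac{x^2}2\Big(2+w+\frac2D\Big).$$
Since $x-1/\bar\kappa\le x^2/2$ and $1+1/b=2+w$, this yields $2\gamma/(1-w)\ge1/2-1/\bar\kappa$. Thus $K/a\gtrsim n^{1/2-1/\bar\kappa}$.

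As $\bar\kappa>2$ and $v\ge n^{-1/2}$, it follows that $(a/\theta)^{\bar\kappa}\lesssim N$. So $B(a)$ meets $O(N)$ cells of level $\theta\wedge a$, and Step 1 concludes.

*Case 2: Case 1 fails and $\Gamma\le Ka/(20d)$.* By (4) and (6), $|f|\ge Ka/4$ on $B(a)$. This box therefore contains $O(N)$ sample points and is itself negligible.

*Case 3: both cases fail.* Then $Ka\lesssim a^{1/s_d}$, that is, $a\lesssim K^{-1/b}$. Apply Lemma 2(i) to the remainder in (6). For some $i\in\mathcal S$,
$$|\partial_if|\ge Ka^{1-1/s_i}/(40d)\quad\text{on the tenfold dilation of }B(a).\tag{7}$$
Call an element of $\mathcal F$ *admissible* if it satisfies (4) and (7).

For $v\le\tau\le a$,
$$Z\text{ meets }O\big((a/\tau)^\kappa\big)\text{ cells of level }\tau.\tag{8}$$
To see this, take two points of $Z$ in the same column of cells in direction $i$. Matching their other coordinates changes $f$ by $O(Ka(\tau/a)^{1/s_d})$, by Lemma 2(i). By (7), their $i$th coordinates differ by $O(a^{1/s_i}(\tau/a)^{1/s_d})$. So only a fraction $O((\tau/a)^{1/s_d})$ of each column is occupied, which gives (8).

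Now take $\tau=\max(v,aN^{-1/\kappa})$, so that $O(N)$ cells of level $\tau$ meet $Z$. If $\tau\le\theta$, Step 1 concludes. Otherwise $\kappa>2$, and (1) gives
$$1>\varepsilon:=\theta/\tau\gtrsim K^{1+1/b}n^{1/\kappa-1/2}\ge K^{-2/D}\ge K^{-1}.\tag{9}$$
We also use the level $\bar\tau=vK^{1/b}\lesssim1$, for which
$$\bar\tau/\tau=\varepsilon K^{1/(s_d-1)}\gtrsim K^{1/(s_d-1)-2/D}.\tag{10}$$
Under either assumption, $\bar\tau\gtrsim\tau$.

**Step 3. The case where $O(N/K^2)$ cells of level $\bar\tau$ meet $Z$.** By (8) and (10), this always happens under Assumption 1.

*Labels.* The label of $f$ consists of $I\cap S_1$ and of its Taylor coefficients, rounded to precision $1/n$, at $0$ and at the centers of these cells. Given $S_1$, the logarithm of the number of labels is $\lessapprox N/K^2$. For each label carried by an admissible function, fix one such function $f^\circ$. This choice does not involve $S_2$.

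Let $f^\circ$ represent the label of $f$, let $i$ be its direction in (7), and put $g=f-f^\circ$. Call a cell $Q$ of level $\tau$ *active* if $Q^+$ meets $Z$. There are $O(N)$ active cells.

We have $|g|\le2\theta$ on $Z$, $|g|\lesssim a$ on $B(a)$, and $|g|\lesssim\bar\tau$ on the cells used in the label. By Lemma 2(i), on each active $Q^+$,
$$|g|\lesssim\lambda\tau,\qquad|\partial_ig|\lesssim a^{1-1/s_i},\qquad\text{where }\lambda=(\bar\tau/\tau)^b.\tag{11}$$

*Pieces.* For active $Q$, equip $\mathcal P$ with the norm
$$\|P\|_Q=\max\Big(\max_{Z\cap Q^+}|P|,\ \ \lambda^{-1}\sup_{Q^+}|P|,\ \ \tau a^{1/s_i-1}\sup_{Q^+}|\partial_iP|\Big).$$
By Auerbach's lemma, $\mathcal P$ has a basis $\Phi=(\Phi_l)$ of unit vectors in which the coordinates of each $P$ are bounded by $\|P\|_Q$. Let $y$ denote the coordinates in which $Q$ is the unit cube. For integer vectors $m$, define
$$\Psi=\big(\Phi/\varepsilon,\ (y_j\varepsilon^{-1/(s_j\wedge1)})_{j\le d}\big),\qquad\varphi_{Q,m}=\psi_Q\,\vartheta(\Psi-m).$$
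Together with the $\psi_Q$ of inactive cells, these functions form a partition of unity. We call their supports *pieces*.

Each derivative in $y_j$ costs a factor $O(\lambda/\varepsilon)$ if $j\in\mathcal S$, and $O(\varepsilon^{-1/s_j})$ otherwise. Since $\lambda/\varepsilon=(\tau/v)^{1/s_d}$, both are $O((\tau/v)^{1/s_j})$. Lemma 2(iii) gives $[\varphi_{Q,m}]\lesssim1/v$.

Moreover, $g$ varies by $O(\theta)$ on each piece of an active cell. Indeed, by (11), its Taylor polynomial $P$ at the center of $Q$ has $\|P\|_Q\lesssim\tau$. So $P$ varies by $O(\varepsilon\tau)$ on a piece. The remainder satisfies $|\partial^\alpha(g-P)|\lesssim\tau^{1-\langle\alpha\rangle}$ on $Q^+$. Expanding it at a point of the piece shows that it too varies by $O(\varepsilon\tau)$.

*Counting the pieces.* Let $P^\circ$ be the Taylor polynomial of $f^\circ$ at the center of $Q$. The set
$$Q^\circ=\{x\in Q^+:\ \max_l|\Phi_l(x)|\le1,\ |P^\circ(x)|\le C\tau\}$$
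contains $Z\cap Q^+$. By Lemma 3 and (5), we may discard the sets $B(a)\cap Q^+\setminus Q^\circ$ and the cells that miss $Z$. Only pieces meeting their own $Q^\circ$ remain.

By (7), $|\partial_iP^\circ|\gtrsim Ka^{1-1/s_i}$ on the double of $Q^+$. So any $x\in Q^\circ$ can be moved to a zero of $P^\circ$ by a displacement $O(\tau a^{1/s_i-1}/K)$ in direction $i$. This changes $(\Phi,y)$ by $O(1/K)=O(\varepsilon)$.

The image of $\{P^\circ=0\}$ under $(\Phi,y_{\mathcal S})$ is algebraic, of dimension at most $|\mathcal S|-1$. We use the following covering bound (Yomdin and Comte, 2004, Chapter 5). Within a fixed cube, an algebraic set of dimension at most $r$ is covered by $C\varepsilon^{-r}$ cubes of side $\varepsilon\le1$. Here $C$ depends only on the cube, the ambient dimension, and the number and degrees of the equations.

Including the coordinates outside $\mathcal S$, we find $O(\varepsilon^{-D})=O(K^2)$ remaining pieces per active cell.

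*Close pairs.* On each remaining piece, $f^\circ=f-g$ varies by $O(\theta)$ over $S_2\setminus I$. Apply Lemma 4 to $S_2$, with one system per label. We have $M\lesssim NK^2$ and $H\lessapprox N/K^2$, so $\sqrt{MH}+H\lessapprox N$.

Outside a negligible set, $f^\circ$ is therefore within $O(\theta)$ of a constant on each piece. The same then holds for $f=f^\circ+g$. Giving all other pieces the constant zero, we obtain the required approximation.

**Step 4. The remaining case under Assumption 2.** Write $s$ for the common smoothness, so that $D=d-1=s\kappa$. We may assume $\bar\tau<a$, since otherwise Step 3 applies. From (10), $\kappa>2$ and $s\le2$,
$$(\bar\tau/\tau)^\kappa\gtrsim K^{\kappa/(s-1)-2/s}\ge K.$$

Let $T$ denote a cell of level $\bar\tau$, with center $x_T$ and side $R\asymp\bar\tau^{1/s}$. Call it active if $T^+$ meets $Z$. There are $O((a/\bar\tau)^\kappa)=O(N/K)$ active cells $T$. By (5), we discard the cells $T$ that miss $Z$.

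Put $u=v^{1/s}$, so that $uR^{s-1}\asymp\theta$. If $[g]\lesssim1$, then $\nabla g$ varies by $O(R^{s-1})$ on $T^+$.

*Flat and regular cells.* The label of $f$ now consists of $I\cap(S_1\cup S_2)$ and its rounded Taylor coefficients at $0$. Given $S_1,S_2$, choose admissible representatives $f^\circ$ as before. On each active $T^+$,
$$|\nabla f^\circ|\gtrsim Ka^b\gtrsim KR^{s-1},\qquad|\nabla(f-f^\circ)|\lesssim a^b.\tag{12}$$

Fix a large constant $C_1$. Call an active $T$ *flat* if there is $g_T\in3\mathcal F$ such that
$$|g_T|\le3\theta\ \text{ on }((S_1\cup S_2)\setminus I)\cap B(a),$$
$$\nabla g_T(x_T)\perp\nabla f^\circ(x_T),\qquad|\nabla g_T(x_T)|\ge C_1R^{s-1}.$$
Fix one such $g_T$ for each flat cell. The other active cells are *regular*. All these choices depend only on $S_1,S_2$ and the label.

We subdivide $T^+$ at the level
$$\tau_T=\tau\ \text{ if $T$ is regular},\qquad\tau_T=\max\big(\theta,(\tau^D/\bar\tau)^{1/(D-1)}\big)\ \text{ if $T$ is flat}.$$
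Put $\varepsilon_T=\theta/\tau_T\gtrsim\varepsilon$. For flat $T$,
$$\varepsilon_T^{-(d-2)}\le\max(1,\varepsilon^{-D}\theta/\bar\tau)\lesssim\max\big(1,K^{2-1/(s-1)}\big)\le K.\tag{13}$$

Consider the pairs $(T,Q)$ in which $Q$ has level $\tau_T$ and $Q^+$ meets $Z\cap T^+$. There are $O(N)$ of them. For regular cells this follows from (8).

For flat $T$, use as coordinates $f^\circ/|\nabla f^\circ(x_T)|$, $g_T/|\nabla g_T(x_T)|$, and the projection orthogonal to these two gradients. For large $C_1$, the differential of this map stays close to a fixed isometry on $T^+$, so the map is bi-Lipschitz. Its first two coordinates are $O(u)$ on $Z\cap T^+$. This set therefore meets $O((\bar\tau/\tau_T)^{(D-1)/s})$ cells of level $\tau_T$. Multiplying by $(a/\bar\tau)^{D/s}$ gives $O(N)$.

*Pieces.* Fix such a pair and a point $z_0\in Z\cap T^+\cap Q^+$. Consider the convex hull of the vectors $\pm(z-z_0)$, for $z\in Z\cap T^+\cap Q^+$. By John's theorem, it lies between $cW$ and $W$ for some centered rectangular box $W$. Let $e_l$ be the orthonormal axes of $W$ and $w_l\ge0$ its half-widths.

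Put $\delta_l=\max(\varepsilon_Tw_l,u)$, and use the functions
$$\psi_T\,\psi_Q\,\vartheta\Big(\big((x-z_0)\cdot e_l/\delta_l\big)_{l\le d}-m\Big),\qquad m\in\mathbb Z^d .$$
Their seminorms are $O(1/v)$. The unused $\psi_T\psi_Q$ and $\psi_T$ complete the partition of unity. By Lemma 3 and (5), applied in each $T^+\cap B(a)$, only points of $z_0+W$ need to be considered for the pair $(T,Q)$.

If $[g]\lesssim1$ and $|g|\lesssim\theta$ on $Z$, then $|\nabla g(x)\cdot(z-z_0)|\lesssim\tau_T$ for $x\in Q^+$ and all $z$ as above. Thus, on $Q^+$,
$$w_l|\partial_{e_l}g|\lesssim\tau_T,\qquad\delta_l|\partial_{e_l}g|\lesssim\theta+u|\nabla g|.\tag{14}$$

*(a) Regular cells.* Apply (14) to $f^\circ$. By (12) and (9), some $w_l$ is $O(u)$. Hence $O(\varepsilon^{-D})=O(K^2)$ pieces meet $z_0+W$.

By (12), there is $\beta_T\in[1/2,3/2]$ such that the gradient of $g=f-\beta_Tf^\circ$ at $x_T$ is orthogonal to $\nabla f^\circ(x_T)$. Since $T$ is regular, $|\nabla g|\lesssim R^{s-1}$ on $T^+$. By (14), $g$ varies by $O(\theta)$ on each piece.

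Consequently $f^\circ$ varies by $O(\theta)$ over the points of $S_3\setminus I$ in each piece. Apply Lemma 4 to $S_3$, with $M\lesssim NK^2$ and $H\lessapprox N/K^2$. Outside a negligible set, $f^\circ$ is within $O(\theta)$ of a constant on each piece, and so is $f$.

*(b) In flat cells, the mass lies in few pieces.* Round the directions of $\nabla f^\circ(x_T)$ and $\nabla g_T(x_T)$ to a small fixed precision. For each $Q$, choose the axes $l_1,l_2$ on which the two rounded vectors have the largest $2\times2$ minor in absolute value. By the Cauchy–Binet formula, this minor is bounded away from zero.

A *column* is a subset of $T^+\cap Q^+\cap B(a)$ defined by
$$|(x-z_0)\cdot e_l/\delta_l-m_l|\le1\qquad\text{for all }l\ne l_1,l_2 .$$
By (13), $O(K)$ columns meet $z_0+W$.

Let $x,x'\in S_2\setminus I$ lie in one column, and let $g$ be $f^\circ$ or $g_T$. The mean value theorem and (14) give a point $x''$ between them with
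$$\Big|\sum_{l\in\{l_1,l_2\}}\big((x-x')\cdot e_l\big)\,\partial_{e_l}g(x'')\Big|\lesssim\theta+u|\nabla g(x'')|\lesssim u|\nabla g(x_T)|.$$
Divide each of these two inequalities by $|\nabla g(x_T)|$. For large $C_1$, the resulting matrix is close to the chosen submatrix and has a bounded inverse. Hence the coordinates $l_1,l_2$ of $x-x'$ are $O(u)$.

Given $S_1$, the columns are determined by $I\cap S_1$, the set of flat cells and the rounded directions. The logarithm of the number of possibilities is $\lessapprox N/K$. Apply Lemma 4 to $S_2$ and these two coordinates, with $M\lesssim NK$ and $H\lessapprox N/K$.

Outside a negligible set, both coordinates are within $O(u)$ of their medians on each column. Since $\delta_l\ge u$, only $O(1)$ pieces per column remain. We obtain a list of $O(NK)$ pieces, determined by $\mu$, $S_1$, $S_2$ and the label.

*(c) Conclusion in flat cells.* Enlarge the label by the rounded Taylor coefficients of $f$ at all active centers $x_T$. The logarithm of the number of enlarged labels is $\lessapprox N/K$. Choose representatives $f^{\circ\circ}$ for them.

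Then $|\nabla(f-f^{\circ\circ})|\lesssim R^{s-1}$ on each active $T^+$. By (14), $f-f^{\circ\circ}$ varies by $O(\theta)$ on each piece. Apply Lemma 4 to $S_3$, the function $f^{\circ\circ}$ and the list from (b), again with $M\lesssim NK$ and $H\lessapprox N/K$. Outside a negligible set, $f$ is within $O(\theta)$ of a constant on each listed piece. ∎

### 5.3. Proof of Theorem 2

We randomize the design and the regression function together, as in Robins *et al.* (2009). We also match Poisson moments, a device familiar from Wu and Yang (2016).

**Step 1. Random designs.** Put
$$K=n^{\gamma'},\qquad A=K^{-1/b},\qquad\theta=K/\sqrt n,\qquad\varepsilon=K^{-2/D},\qquad\tau=\theta/\varepsilon.$$
Divide the base $\prod_{i<d}[0,A^{1/s_i}]$ into $M\asymp(A/\tau)^\kappa$ congruent blocks of level $\tau$. Since $\gamma'<\gamma$, the number $\eta=(n/M)^{1/2}$ has the order of a negative power of $n$. Fix an integer $J$ with $n\eta^{J-1}\to0$. Constants may now depend on $J$.

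Also $\gamma<(1-2/D)/4$, so
$$n\tau^4=K^{4+8/D}/n\to0 .$$

Give each block coordinates $y\in[0,1]^{d-1}$. Its *sites* form a grid in $[1/3,2/3]^{d-1}$ with meshes $\varepsilon^{1/(s_i\wedge1)}$. There are $m\asymp\varepsilon^{-D}=K^2$ sites per block. Above each site place two points $z$, at heights $2\theta+e(z)\theta$ with $e(z)=\pm1$.

Put $w_0=\eta^2/m$ and $\pi=\eta/m$. Give the points independent weights $W_z$ as follows. With probability $1-\pi$, set $W_z=w_0$. Otherwise $z$ is *heavy*, and $W_z$ is uniform on $\{\eta,2\eta,\dots,(J+1)\eta\}$. Add the point $x_0=(0,\dots,0,2\theta)$ with weight $n$.

The total weight $|W|$ is at least $3n$. By Chebyshev's inequality, it is at most $Cn$ with probability tending to one. Let $\mu_W=W/|W|$.

**Step 2. If $|W|\le Cn$, then $\omega_n(\mu_W)\lesssim n^{-1/2}$.** Let $f\in\mathcal F$ satisfy $n\int f^2d\mu_W\le1$. Put $p(x')=\partial_dP_0(x',0)$, where $P_0$ is the Taylor polynomial of $f$ at $0$. Apply Lemma 2(i) to $f-P_0$ on $B(A)$. For $x'$ in the base and $0\le x_d\le3\theta$,
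$$\partial_df(x',x_d)=p(x')+O(A^b+\theta)=p(x')+O(1/K).$$

The measure $\mu_W$ dominates a constant multiple of the uniform law on the points $z$. Taking differences between the two layers shows that $p$ has root mean square $O(1/K)$ over the sites.

After rescaling the base to a unit cube, the uniform law on the sites converges weakly to Lebesgue measure. Equivalence of norms on polynomials therefore gives $|p(0)|\lesssim1/K$. Hence
$$|f(0)|\le|f(x_0)|+C\theta/K\lesssim n^{-1/2}.$$

**Step 3. Interpolating functions.** Let $V$ be the set of $2m$ points above one block, and put $\varrho(z,z')=\max_{i<d}|y_i-y_i'|^{s_i\wedge1}$. Call $B\subset V$ *good* if $|B|\le J$ and
$$\prod_{z'\in B\setminus\{z\}}\varrho(z,z')\ge\varepsilon\qquad\text{for all }z\in B.$$

When $\varrho(z,z')>0$, choose a coordinate $i$ attaining the maximum. Let $\ell_{z,z'}$ be the multiple of $y_i-y_i'$ if $s_i>1$, or of $|y_i-y_i'|^{s_i}$ if $s_i\le1$, that equals one at $z$. It vanishes at $z'$.

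Let $\psi(y)$ be a smooth cutoff supported inside the block and equal to one on $[1/3,2/3]^{d-1}$. For good $B$, define the function of the horizontal variables
$$G_B=-\theta\,\psi\sum_{z\in B}e(z)\prod_{z'\in B\setminus\{z\}}\ell_{z,z'} .$$
For other $B$, set $G_B=0$. Lemma 2(ii) gives $|G_B|\lesssim\theta/\varepsilon=\tau$ and $[G_B]\lesssim1$. If $B$ is good, then $G_B(z)=-\theta e(z)$ on $B$.

**Step 4. A function that interpolates the sample on average.** Given $W$, let the counts $N_z$ be independent Poisson variables with means $W_z$. There is a bounded function $q$ with
$$q(w_0)=0,\qquad\mathbb E[q(W_z)\mid N_z=j]=\mathbf 1_{\{j\ge1\}}\quad(0\le j\le J).\tag{15}$$
Indeed, since $w_0=\pi\eta$, these conditions read
$$\sum_{l=1}^{J+1}q(\eta l)e^{-\eta l}l^j=\mathbf 1_{\{j\ge1\}}\Big((J+1)(1-\pi)\pi^{j-1}e^{-w_0}+\sum_{l=1}^{J+1}e^{-\eta l}l^j\Big).$$
This is a fixed Vandermonde system with a bounded right-hand side.

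Write $q_z=q(W_z)$, and let $H$ be the number of heavy points in $V$. Set
$$\bar g=\sum_{B\subset V}\ \prod_{z\in B}q_z\prod_{z\in V\setminus B}(1-q_z)\ G_B,\qquad g=\bar g\,\mathbf 1_{\{H\le J\}}.$$
Only sets of heavy points contribute. So $|\bar g|\lesssim\tau C^H$, $|g|\lesssim\tau$ and $[g]\lesssim1$.

Let $N=(N_z)_{z\in V}$, let $|N|$ be its sum, and let $S=\{z\in V:N_z\ge1\}$. The weights remain independent given $N$, so (15) gives
$$\mathbb E[\bar g\mid N]=G_S\qquad\text{when }|N|\le J.\tag{16}$$

Let $\zeta$ be a fixed smooth cutoff equal to one near zero, and define
$$f_W(x)=\beta\Big(\zeta(x_d)(x_d-2\theta)+\sum_{\text{blocks}}g(x_1,\dots,x_{d-1})\Big).$$
For a small constant $\beta>0$, we have $f_W\in\mathcal F$ for every $W$. Moreover,
$$f_W(0)=-2\beta\theta,\qquad f_W(x_0)=0,\qquad f_W(z)=\beta(\theta e(z)+g(z)).$$

**Step 5. The two mixtures are close.** Draw $W$ and the Poisson counts, including one at $x_0$. Generate responses from $f_W$ under $\mathbb P_1$ and from $0$ under $\mathbb P_0$. Only the counts and responses are observed. The counts have the same law in both cases, and the blocks are independent.

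Fix a block and condition on $N$. Let $F\in\mathbb R^{|N|}$ be the random vector of response means under $\mathbb P_1$, and let $F'$ be a conditionally independent copy. Their entries are $O(\tau)$. If $|N|\le J$, the conditional Kullback divergence is at most the $\chi^2$ divergence, which equals
$$\mathbb E[e^{F\cdot F'}\mid N]-1\le\big|\mathbb E[F\mid N]\big|^2+C|N|\tau^4 .$$
By (16), $|\mathbb E[g\mid N]-G_S|$ is bounded both by $C\tau$ and by $C\tau\,\mathbb E[C^H\mathbf 1_{\{H>J\}}\mid N]$. Therefore
$$\big|\mathbb E[F\mid N]\big|^2\lesssim\theta^2\mathbf 1_{\{S\text{ not good}\}}+\tau^2\,\mathbb E[C^H\mathbf 1_{\{H>J\}}\mid N].$$
If $|N|>J$, convexity bounds the conditional divergence by $C|N|\tau^2$.

The variable $H$ is binomial with mean $2\eta$. Given $W$, the count $|N|$ is Poisson with mean $O(\eta(1+H))$. Hence
$$\mathbb E|N|\lesssim\eta^2,\qquad\mathbb E\big[C^H\mathbf 1_{\{H>J\}}\big]+\mathbb E\big[|N|\mathbf 1_{\{|N|>J\}}\big]\lesssim\eta^{J+1}.$$

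Points belong to $S$ independently, each with probability $p_0\lesssim w_0$. Summing over dyadic shells gives $\sum_{z':\varrho(z,z')>0}\varrho(z,z')^{-D}\lesssim m\log n$. Treat the other point above the site of $z$ separately, and apply Markov's inequality to the rest. This gives
$$\mathbb P(S\text{ not good},\ |N|\le J)\le\sum_{z\in V}p_0\Big(p_0+\varepsilon^D\prod_{z':\varrho(z,z')>0}\big(1+p_0\varrho(z,z')^{-D}\big)\Big)\lesssim\frac{\eta^2}{K^2}.$$
Adding over the $M=n/\eta^2$ blocks, we obtain
$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\lesssim n\theta^2/K^2+n\tau^4+n\eta^{J-1}\lesssim1 .$$

**Step 6. Conclusion.** Convolve $\mu_W$ with a smooth probability density to obtain $\mu_W'$. Choose its support around $0$ so small that every $f\in\mathcal F$ changes by at most $n^{-2}$ under the corresponding shifts. Then $\omega_n(\mu_W')\le2\omega_n(\mu_W)$.

With probability tending to one, the Poisson experiment contains at least $n$ observations. Take $n$ of them in random order, and perturb their covariates independently using this density. Given $W$, the result is within $o(1)$ in total variation of an $n$-sample with design $\mu_W'$ and regression function $0$ or $f_W$.

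Apply $\tilde f$ to it and compare the output with $-\beta\theta$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). So for some $W$ with $|W|\le Cn$ and some $f\in\{0,f_W\}$,
$$\mathbb P_{f,\mu_W'}\big(|\tilde f-f(0)|\ge\beta\theta\big)\ge c.$$
Thus $R_n(\tilde f,\mu_W')\gtrsim n^{\gamma'-1/2}$. Step 2 and Lemma 1 give $R_n(\mu_W')\lesssim n^{-1/2}$. ∎

## 6. TECHNICAL LEMMAS

The conventions of Section 5 remain in force. Proofs are in the Appendix.

**Lemma 1.** *Uniformly in $\mu$,*
$$n^{-1/2}\lesssim\omega_n(\mu)\le L,\qquad R_n(\mu)\asymp\omega_n(\mu),\qquad R_n(f_n^*,\mu)^2\le4\,\mathbb E\,\omega_n(\mu_n)^2 .$$

**Lemma 2.** *Let $B$ be a box of level $\tau$.*

*(i) Put $M=\sup_B|f|+\tau[f]$. On any fixed dilation of $B$, we have $|\partial^\alpha f|\lesssim M\tau^{-\langle\alpha\rangle}$ for $\langle\alpha\rangle<1$. On a sub-box of this dilation with level $\tau'\lesssim\tau$, the function $f$ varies by $O(M(\tau'/\tau)^{1/s_d})$.*

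*(ii) If $|\varphi|\lesssim1$ and $[\varphi]\lesssim1/\tau$, then $[\varphi f]\lesssim[f]+\sup|f|/\tau$. If $\varphi$ is supported in $B$, the supremum may be taken over $B$.*

*(iii) If $\varphi$ is smooth and $|\partial^\alpha\varphi|\lesssim\tau^{-\langle\alpha\rangle}$ for $|\alpha|\le\lceil s_d\rceil$, then $[\varphi]\lesssim1/\tau$.*

*(iv) If the closed supports of the $f_p$ have bounded overlap, then $[\sum_pf_p]\lesssim\sup_p[f_p]$.*

**Lemma 3.** *Let $\mathcal U$ consist of all Boolean combinations of a bounded number of polynomial inequalities of bounded degree. With probability at least $1-n^{-2}$,*
$$n\mu(U)\lesssim|S_1\cap U|+\log n\qquad\text{for all }U\in\mathcal U.$$

A *system* is a collection of at most $M$ measurable sets $p$ with bounded overlap, each carrying a measurable function $g_p$.

**Lemma 4.** *Let $\mathcal C$ be a fixed finite family of systems, and let $S$ be an i.i.d. sample from $\mu$ of size at least $\lfloor n/3\rfloor$. Let $r>0$, $m\ge0$ and $H=m+\log|\mathcal C|+\log n$. With probability at least $1-2n^{-2}$, the following holds for every system in $\mathcal C$.*

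*Suppose that, after deleting at most $m$ points of $S$, each $g_p$ varies by at most $r$ over the remaining points in $p$. Then*
$$\sum_pn\mu\{x\in p:\ |g_p(x)-c_p|>r\}\lesssim\sqrt{MH}+H,$$
*where $c_p$ is a fixed median of $g_p$ under $\mu$ restricted to $p$.*

In all our applications, $m=N/K^2$ and the deleted points are those of $I$.

## 7. APPENDIX

### 7.1. Proof of Lemma 1

The upper bound on $\omega_n(\mu)$ is immediate, and constant functions give the lower bound.

By definition,
$$|f(0)|\le\omega_n(\mu)\max\big\{(\sup|f|+[f])/L,\ \sqrt n\,\|f\|_{L^2(\mu)}\big\}.$$
Apply the Hahn–Banach theorem on the product of the Hölder space and $L^2(\mu)$, with the maximum norm. It gives $w\in L^2(\mu)$ with
$$\sup_{f\in\mathcal F}\Big|f(0)-\int wf\,d\mu\Big|+\frac{\|w\|_{L^2(\mu)}}{\sqrt n}\le\omega_n(\mu).$$
The estimator $n^{-1}\sum_kw(X_k)Y_k$ has variance at most $(1+L^2)\|w\|^2_{L^2(\mu)}/n$. Hence $R_n(\mu)\lesssim\omega_n(\mu)$. The same duality for $\mu_n$ gives $\inf BV\le\omega_n(\mu_n)$, which proves the last assertion.

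If $f$ is feasible for $\omega_n(\mu)$, the laws under $f$ and $-f$ have Kullback divergence at most $2$. The two-point bound gives $R_n(\mu)\gtrsim\omega_n(\mu)$. ∎

### 7.2. Proof of Lemma 2

Rescale the coordinates so that $\tau=1$. We use $|u^\alpha|\le|u|_s^{\langle\alpha\rangle}$ throughout.

(i) For $x$ in the dilation, $|P_x|\lesssim M$ on $B$. Equivalence of norms bounds its coefficients. The oscillation bound follows because $\langle\alpha\rangle\ge1/s_d$ for $\alpha\ne0$.

(ii) Multiply the two Taylor polynomials at $x$ and delete the monomials in $y-x$ with $\langle\alpha\rangle\ge1$. By (i), the error has the required order when $|y-x|_s\le1$. When $|y-x|_s>1$, the function and the retained polynomial each have that order. If $\varphi$ is supported in $B$ and $x$ lies outside the double of $B$, use the zero polynomial.

(iii) Apply the same truncation to the ordinary Taylor expansion.

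(iv) A term whose support does not contain $x$ has zero Taylor polynomial at $x$. So only the boundedly many terms whose supports contain $x$ or $y$ contribute to the error. ∎

### 7.3. Proof of Lemma 3

The class $\mathcal U$ has finite Vapnik–Chervonenkis dimension, so its shatter coefficient $\Pi$ grows polynomially. The relative deviation inequality (see Boucheron *et al.*, 2005, Section 5.1) gives the following. With probability at least $1-\delta$, for all $U\in\mathcal U$,
$$|S_1|\,\mu(U)\le2|S_1\cap U|+4\log\big(4\Pi(2|S_1|)/\delta\big).$$
Take $\delta=n^{-2}$. ∎

### 7.4. Proof of Lemma 4

With probability at least $1-e^{-cn}$, the sample contains a Poisson process of intensity $n\mu/6$. Let $C_2$ bound the overlap. Mark each Poisson point independently and uniformly in $\{1,\dots,C_2\}$. In each system, assign a point with mark $l$ to the $l$th set containing it, if there is one. The points assigned to different sets form independent Poisson processes.

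Fix a system, and let $b_p$ be the $p$th summand in the conclusion. After changing the sign of $g_p$ if necessary, both
$$U_p=p\cap\{g_p>c_p+r\}\qquad\text{and}\qquad V_p=p\cap\{g_p\le c_p\}$$
have $\mu$-measure at least $b_p/(2n)$.

Let $\Delta_p$ be the smaller of the numbers of points assigned to $p$ in $U_p$ and in $V_p$. These are independent Poisson variables with means at least $b_p'=b_p/(12C_2)$. Therefore
$$\mathbb Ee^{-\Delta_p}\le\min\Big(1-(1-e^{-1})(1-e^{-b_p'})^2,\ 2e^{-(1-e^{-1})b_p'}\Big)\le e^{-c\min(b_p^2,b_p)} .$$

The hypothesis forces the deletion of at least $\sum_p\Delta_p$ points. On the other hand,
$$\mathbb P\Big(\sum_p\Delta_p\le m\Big)\le\exp\Big(m-c\sum_p\min(b_p^2,b_p)\Big).$$
By a union bound over $\mathcal C$, with the stated probability every system satisfying the hypothesis has $\sum_p\min(b_p^2,b_p)\lesssim H$. The terms with $b_p>1$ then sum to $O(H)$. By the Cauchy–Schwarz inequality, the others sum to $O(\sqrt{MH})$. ∎

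## REFERENCES

1. T. B. Armstrong and M. Kolesár, "Optimal Inference in a Class of Regression Models", Econometrica **86**, 655–683 (2018).
2. P. M. Aronow and P. Lopatto, "Nearly-Minimax Variance Estimation under Rough Random Design", arXiv:2607.13170 (2026).
3. K. Bertin and N. Klutchnikoff, "A Minimax Theory for Pointwise Density Estimation on Geometrically Complex Domains", arXiv:2611.38359 (2026).
4. S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of Classification: A Survey of Some Recent Advances", ESAIM Probab. Stat. **9**, 323–375 (2005).
5. D. L. Donoho, "Statistical Estimation and Optimal Recovery", Ann. Statist. **22**, 238–270 (1994).
6. D. L. Donoho and R. C. Liu, "Geometrizing Rates of Convergence, III", Ann. Statist. **19**, 668–701 (1991).
7. S. Gaïffas, "Convergence Rates for Pointwise Curve Estimation with a Degenerate Design", Math. Methods Statist. **14**, 1–27 (2005).
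8. C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner, "When Can Unlabeled Data Improve the Learning Rate?", arXiv:1905.11866 (2019).
9. E. Guerre, "Design Adaptive Nearest Neighbor Regression Estimation", J. Multivariate Anal. **75**, 219–244 (2000).
10. A. Guillou and N. Klutchnikoff, "Minimax Pointwise Estimation of an Anisotropic Regression Function with Unknown Density of the Design", Math. Methods Statist. **20**, 30–57 (2011).
11. D. A. Hirshberg and S. Wager, "Augmented Minimax Linear Estimation", Ann. Statist. **49**, 3206–3227 (2021).
12. Y. Hou and Z. Li, "Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness", arXiv:2610.18623 (2026).
13. W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett, "Kernel-Based Off-Policy Estimation without Overlap: Instance Optimality beyond Semiparametric Efficiency", arXiv:2301.06240 (2023).
14. J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric Minimax Rates", Electron. J. Stat. **3**, 1305–1321 (2009).
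15. Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal Estimation of Variance in Nonparametric Regression with Random Design", Ann. Statist. **48**, 3589–3618 (2020).
16. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
17. Y. Wu and P. Yang, "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation", IEEE Trans. Inform. Theory **62**, 3702–3720 (2016).
18. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. **1834** (Springer, Berlin, 2004).
19. P. Zamolodtchikov, "A Minimax Theory of Nonparametric Regression under Covariate Shift", arXiv:2603.05897 (2026).
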